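# Exact approximation thresholds for variance-regularized linear regression, with and without concomitant scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the sample mean of the losses plus $\sqrt\lambda$ times their standard deviation can be minimized in polynomial time, for unconstrained linear regression with loss $|\text{residual}|^p$ and $1\le p\le2$. For least squares, the optimal approximation ratio is $1+(\sqrt6-2)(\sqrt{1+\lambda}-1)$. A randomized algorithm comes arbitrarily close to this ratio, and any smaller ratio is NP-hard. A similar closed form holds for each $p\in[1,2]$, and it is strictly better than the worst-case ratio of CVaR or distributionally robust risk minimization. We also treat the robust surrogate proposed by Holland (2023). For $p<2$ and fixed parameters, robustification removes the whole advantage over convex relaxation. For least squares with the proposed parameter schedule and fixed $\lambda$, the optimal ratio on $n$ samples grows as $n^{1/4}$, and we find its leading constant.

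## 1 Introduction

A learning algorithm that controls both the average loss and its dispersion usually has to give up convexity. The standard example is the *mean-SD* objective

$$
\mathrm{MS}_n(h;\lambda):=\mathbf E\,\mathsf L(h)+\sqrt{\lambda\,\mathbf V\,\mathsf L(h)},\qquad\lambda>0,\tag{1}
$$

where $\mathsf L(h)$ is the loss of a decision $h$ on a uniformly chosen training point and $\mathbf V$ denotes variance. Maurer and Pontil [10] gave statistical guarantees for its minimizers, but not an efficient way to find them. Ahmed [1] showed that exact mean-variance minimization is intractable for simple stochastic programs. Duchi and Namkoong [6] replaced (1) by a convex distributionally robust optimization (DRO) risk and bounded the additive difference for bounded losses. Yan et al. [17] studied stochastic methods for a non-convex formulation of variance regularization.

Holland [8] accepts non-convexity in exchange for robustness to heavy tails. Building on Sun [15], he proposes to minimize the *modified Sun-Huber objective*

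$$
\widehat{\mathsf C}_n(h;a,b):=\alpha a+\beta b+\lambda\,\mathbf E\Big[\sqrt{(\mathsf L(h)-a)^2+b^2}-b\Big]\tag{2}
$$

jointly in $h$, a location $a\in\mathbb R$ and a concomitant scale $b>0$, with $\alpha=\beta=\beta_0/\sqrt n$. He observes that (2) is neither convex nor smooth, and his theory leaves the minimization step abstract.

In this paper we ask how well that step, or the minimization of (1) itself, can be carried out by any efficient algorithm. We answer with matching upper and lower bounds for linear regression. After some background and a summary in §2, we state the results in §3. The proofs are in the appendices.

## 2 Background

The input is a sample of rational points $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\in[n]$, and the dimension $d$ is part of the input. Decisions range over all $h\in\mathbb R^d$. The losses are

$$
\mathsf L_i(h):=|\langle h,x_i\rangle-y_i|^p,\qquad p\in[1,2]\text{ fixed}.
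$$

We identify a vector in $\mathbb R^n$ with a random variable on the uniform space $[n]$. Throughout, $g$ is a standard normal variable independent of everything else.

### 2.1 A common form for the two objectives

For a random variable $Z$, put $N_0(Z):=\|Z\|_2=(\mathbf EZ^2)^{1/2}$, and for $0<\eta<1$ put

$$
N_\eta(Z):=\frac1{\sqrt{\eta(2-\eta)}}\,\inf_{b>0}\Big[\mathbf E\sqrt{Z^2+b^2}-(1-\eta)b\Big].
$$

Each $N_\eta$ is a norm between $\|\cdot\|_1$ and $\|\cdot\|_2$ (Lemma 8). For $\kappa>1$, in the manner of Rockafellar and Uryasev [14], define

$$
R(L):=\min_{a\in\mathbb R}\big[a+\kappa N_\eta(L-a)\big],\qquad \mathrm{OPT}:=\min_hR(\mathsf L(h)).\tag{3}
$$

This covers both objectives.

- With $\eta=0$ and $\kappa=\sqrt{1+\lambda}$, minimizing over $a$ gives $R(\mathsf L(h))=\mathrm{MS}_n(h;\lambda)$.
- With $\eta=\beta/\lambda$ and $\kappa=\sqrt{\beta(2\lambda-\beta)}/\alpha$, we have $\alpha R(\mathsf L(h))=\inf_{a,b}\widehat{\mathsf C}_n(h;a,b)$. The setting $0<\alpha=\beta<\lambda$ of [8] gives $\kappa>1$.

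For fixed $(p,\kappa,\eta)$, we call $\Gamma$ the *approximation threshold* if both of the following hold.

1. For each $\Gamma'>\Gamma$, a randomized polynomial-time algorithm returns $h$ with $\mathbf E\,R(\mathsf L(h))\le\Gamma'\,\mathrm{OPT}$.
2. For each $1<\Gamma'<\Gamma$, there is a constant $c>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\le c$ from $\mathrm{OPT}\ge\Gamma'c$.

The second condition excludes ratios below $\Gamma$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. As usual, we suppress the exponentially small additive errors from solving convex programs and sampling Gaussians in finite precision.

### 2.2 What monotone criteria achieve

The natural convex relaxation of (3) is

$$
R^+(L):=\min_a\big[a+\kappa N_\eta((L-a)_+)\big].
$$

For $\eta=0$ this is the dual form of the $\chi^2$-DRO risk. The following elementary fact is our benchmark.

**Proposition 1.** *The map $h\mapsto R^+(\mathsf L(h))$ is convex, and its minimizers satisfy $R(\mathsf L(h))\le\frac{1+\kappa}2\mathrm{OPT}$. Conversely, there are samples with $d=1$ on which one decision minimizes all $n$ losses at once, and yet has ratio arbitrarily close to $\frac{1+\kappa}2$.*

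Thus minimizing a criterion that is non-decreasing in each loss, such as the mean, the conditional value-at-risk (CVaR) or a DRO risk, guarantees nothing better than $1+\frac12(\kappa-1)$.

### 2.3 Gaussian rounding and label cover

For fixed $a>0$, minimizing $\|\mathsf L(h)-a\|_2$ is a phase retrieval problem. We use its standard semidefinite lifting [3, 16].

Gaussian rounding of such relaxations is also standard. It underlies Nesterov's $\pi/2$ theorem [11] and the subspace approximation algorithm of Deshpande, Tulsiani and Vishnoi [5]. Scaling the Gaussian vector down is used, for example, by Charikar and Wirth [4]. NP-hardness matching [5] was proved by Guruswami, Raghavendra, Saket and Wu [7], and NP-hardness matching [11] by Briët, Regev and Saket [2]. Both use Khot's smooth label cover [9]. Our reduction uses their linear encoding and their decoding argument. The general idea of turning a bad case for a rounding scheme into a hardness gadget is due to Raghavendra [13].

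The problems in [2, 5, 7, 11] are homogeneous, and their constants are Gaussian moments. In regression, each relaxed residual has its own mean and variance, and a single rounding must serve all of them. The main technical work below is a moment inequality showing that this is possible at no extra cost.

### 2.4 Overview of contributions and limitations

Write $\gamma_q:=\mathbf E|g|^q$, and define

$$
\tau_p:=\sqrt{1-\frac{\gamma_p^2}{\gamma_{2p}}},\qquad\theta_p:=\frac{\tau_p}{1+\tau_p}<\frac12,\qquad\Gamma_p(\kappa):=1+\theta_p(\kappa-1).
$$

In particular, $\theta_2=\sqrt6-2\approx0.449$ and $\theta_1\approx0.376$. We prove the following thresholds.

| Objective | Loss | Threshold |
|---|---|---|
| Mean-SD | $1\le p\le2$ | $\Gamma_p(\kappa)$ |
| Sun-Huber, fixed parameters | $1\le p<2$ | $(1+\kappa)/2$ |
| Sun-Huber, fixed parameters | $p=2$ | formula (6), at most $\Gamma_2(\kappa)$ |
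| Sun-Huber, $\alpha=\beta=\beta_0/\sqrt n$, $\lambda$ fixed | $p=2$ | $(\sqrt6-2+o(1))\sqrt{2\lambda/\beta_0}\;n^{1/4}$ |

To our knowledge, none of these thresholds was known for unconstrained regression.

The results are worst-case statements about the empirical objectives, and we prove no generalization bounds. We do not treat $p>2$, constraints on $h$, or the logistic loss used in the experiments of [8]. The third entry of the table is a variational formula which we have not evaluated in closed form.

## 3 Theory

### 3.1 A Gaussian moment inequality

The relaxation assigns to each residual a mean $m$ and a variance $v$, and charges the loss $(m^2+v)^{p/2}$. Rounding replaces that residual by $m+s\sqrt v\,g$, where we are free to choose $s$. The right choice is

$$
s_p:=\Big(\frac{1-\tau_p}{\gamma_p}\Big)^{1/p}.
$$

**Proposition 2.** *Let $1\le p\le2$, $m\in\mathbb R$, $v\ge0$ and $\ell:=(m^2+v)^{p/2}$. Then*

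$$
\mathbf E\Big(|m+s_p\sqrt v\,g|^p-(1-\theta_p)\ell\Big)^2\le\theta_p^2\,\ell^2,\tag{4}
$$

*with equality when $m=0$ or $v=0$.*

For $p=2$ we have $s_2^2=1-\sqrt{2/3}$, and (4) is an identity for all $(m,v)$. For comparison, a loss known only to lie in $[0,\ell]$ satisfies (4) with $\frac12$ in place of $\theta_p$. That is the source of the constant in Proposition 1.

### 3.2 Deriving an algorithm

For $w\in\mathbb R^d$ and a matrix $S\succeq0$, put

$$
m_i:=\langle w,x_i\rangle-y_i,\qquad v_i:=x_i^\top Sx_i,\qquad X_i:=m_i^2+v_i.
$$

With $W:=S+ww^\top$, each $X_i$ is affine in $(w,W)$, and the constraint $W\succeq ww^\top$ is convex.

> **Algorithm A (shrunken Gaussian rounding).** Inputs: the sample, $(p,\kappa,\eta)$, and $\varepsilon\in(0,1)$.
>
> 1. Minimize $a+\kappa N_\eta(\mathsf L(h)-a)$ over $h$ and $a\le0$. Call the minimum $M$, and keep the minimizing $h$ as a candidate.
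> 2. For each $a=j\varepsilon M/\kappa^2$ with $1\le j\le\lceil\kappa^2/\varepsilon\rceil$, minimize $N_\eta(X^{p/2}-a)$ over $(w,S)$.
> 3. For each solution, draw $G\sim\mathcal N(0,I_d)$ and add the candidate $w+s_pS^{1/2}G$.
> 4. Return the candidate with the smallest $R(\mathsf L(h))$.

**Proposition 3.** *Suppose that $\eta=0$ and $1\le p\le2$, or that $p=2$ and $0\le\eta<1$. Algorithm A runs in time polynomial in the input size, $\kappa$ and $1/\varepsilon$. Its output satisfies*

$$
\mathbf E\,R(\mathsf L(h))\le(1+2\varepsilon)\,\Gamma_p(\kappa)\,\mathrm{OPT}.
$$

### 3.3 A matching lower bound

A *gadget* is a finitely supported random pair $(T,Y)$, where $Y$ takes rational values, all probabilities are rational, and $Y$ is not a function of $T$. We call $T$ the *type*. Define

$$
m:=\mathbf E[Y\mid T],\qquad v:=\mathbf V[Y\mid T],\qquad Y_s:=m+s\sqrt v\,g.\tag{5}
$$

The next result says that a regression problem can hide a decision whose residuals are distributed as $Y$, so that an efficient algorithm can guarantee nothing better than the Gaussian versions $Y_s$.

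**Proposition 4.** *Fix $(p,\kappa,\eta)$, a gadget, and a number $c$ with*

$$
R(|Y|^p)<c<\inf_{s\ge0}R(|Y_s|^p).
$$

*It is NP-hard to distinguish $\mathrm{OPT}\le R(|Y|^p)$ from $\mathrm{OPT}\ge c$.*

We apply this to a gadget with two types, one for each equality case of (4). This gives our main result.

**Proposition 5 (Threshold for mean-SD).** *For every $1\le p\le2$ and $\lambda>0$, the approximation threshold of the mean-SD objective (1) is*

$$
1+\theta_p\big(\sqrt{1+\lambda}-1\big).
$$

For example, at $\lambda=1$ the threshold is about $1.186$ for the squared loss and $1.156$ for the absolute loss. The $\chi^2$-DRO relaxation has ratio about $1.207$ for both.

### 3.4 The effect of concomitant scaling

Since $N_\eta\to N_0$ on bounded variables as $\eta\to0$, one might expect mild robustification to change the threshold only slightly. For $p<2$ this is false.

**Proposition 6 (Thresholds for Sun-Huber).** *Fix $\kappa>1$ and $0<\eta<1$.*

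*(i) For $1\le p<2$, the approximation threshold is $(1+\kappa)/2$.*

*(ii) For $p=2$, the approximation threshold is*

$$
\Gamma^\ast(\kappa,\eta):=\sup_{(m,v)}\ \inf_{s\ge0}\ \frac{R\big((m+s\sqrt v\,g)^2\big)}{R(m^2+v)},\tag{6}
$$

*where the supremum is over finitely supported random pairs in $\mathbb R\times[0,\infty)$ that are not identically zero. Moreover, $\Gamma^\ast(\kappa,\eta)\le\Gamma_2(\kappa)$.*

The jump in (i) is caused by robustness itself. When $p<2$, the Sun-Huber penalty grows sub-quadratically in the residual. Rare large residuals then cost almost nothing, but they can dominate the variances on which Gaussian rounding relies.

Finally, we consider parameters that change with $n$. When $\alpha=\beta=\beta_0/\sqrt n$, we have $\eta_n=\beta_0/(\lambda\sqrt n)$ and $\kappa_n=\sqrt{2/\eta_n-1}$.

**Proposition 7.** *Let $p=2$, and suppose that $\eta_n\to0$ and $\kappa_n\to\infty$. Assume that both sequences are computable in time polynomial in $n$, and that $\kappa_n$ is polynomially bounded. For every $\varepsilon\in(0,\theta_2)$, a randomized polynomial-time algorithm achieves ratio $(\sqrt6-2+\varepsilon)\kappa_n$ for all large $n$. It is NP-hard to distinguish $\mathrm{OPT}\le1$ from $\mathrm{OPT}\ge(\sqrt6-2-\varepsilon)\kappa_n$.*

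For fixed $\lambda$, this gives the last row of the table in §2.4. For the choice $\lambda=\log(n)/\sqrt n$ made in the experiments of [8], the threshold for least squares is asymptotic to $(\sqrt6-2)\sqrt{2\log(n)/\beta_0}$. In both cases, the minimization step of [8, Algorithm 1] has no constant-factor approximation in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## A Technical appendix

### A.1 Basic facts

**Lemma 8.** *Let $0\le\eta<1$.*

*(i) $N_\eta$ is a norm, is non-decreasing in $|Z|$, and satisfies $\|Z\|_1\le N_\eta(Z)\le\|Z\|_2$. If $\eta>0$, then $N_\eta(Z)\le\|Z\|_1/\sqrt\eta$. If $|Z|\le B$, then $N_\eta(Z)\ge\|Z\|_2-B\sqrt\eta$.*

*(ii) If $\mathbf E[U^2\mid Z]\le1$, then $N_\eta(ZU)\le N_\eta(Z)$.*

*(iii) $R(L)\ge\mathbf EL$. The value of $R$ at a mixture of distributions is at least the corresponding average of its values at the components.*

*(iv) Let $Z_j\to Z$ in distribution with $\sup_j\|Z_j\|_1<\infty$. If $\eta_j=\eta$ for all $j$, or if $\eta_j\to\eta=0$, then $\liminf_jN_{\eta_j}(Z_j)\ge N_\eta(Z)$.*

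*Proof.* (i) Assume $\eta>0$. The map $(z,b)\mapsto\sqrt{z^2+b^2}-(1-\eta)b$ is sublinear and non-decreasing in $|z|$. Its infimum over $b$ is $|z|\sqrt{\eta(2-\eta)}$. Jensen's inequality gives

$$
\sqrt{\|Z\|_1^2+b^2}\le\mathbf E\sqrt{Z^2+b^2}\le\sqrt{\|Z\|_2^2+b^2}.
$$

These facts prove the first sentence, and letting $b\to0$ proves the second. If $|Z|\le B$, then $\sqrt{Z^2+b^2}-b\ge Z^2/(2b+B)$. The third sentence follows from

$$
\eta b+\frac{\|Z\|_2^2}{2b+B}\ge\sqrt{2\eta}\,\|Z\|_2-\frac{\eta B}2.
$$

(ii) Apply Jensen's inequality conditionally on $Z$.

(iii) The first claim follows from $\kappa N_\eta(L-a)\ge\mathbf EL-a$. The second holds because $R$ is an infimum over $(a,b)$ of expectations. For $\eta=0$, use $\|Z\|_2=\inf_{b>0}\mathbf E[b/2+Z^2/(2b)]$.

(iv) By Skorokhod's representation, we may assume almost sure convergence. Then $|Z_j|\wedge B\to|Z|\wedge B$ in $L^2$, so (i) gives $\liminf_jN_{\eta_j}(Z_j)\ge N_\eta(|Z|\wedge B)$. Now let $B\to\infty$, using monotone convergence if $\eta=0$ and $L^1$-continuity if $\eta>0$. ∎

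The next lemma is a case of Descartes' rule of signs for Laplace transforms.

**Lemma 9.** *Let $0\le\omega_0<\omega_1<\infty$. Suppose that $\chi\ge0$ on $(\omega_0,\omega_1)$, that $\chi\le0$ elsewhere, and that $\Phi(\xi):=\int_0^\infty e^{-\xi\omega}\chi(\omega)\,d\omega$ converges absolutely for $\xi>0$. Then $\Phi$ cannot have signs $+,-,+$ at points $0<\xi_1<\xi_2<\xi_3$.*

*Proof.* Choose $a_1,a_3$ so that $P(\omega):=a_1e^{(\xi_2-\xi_1)\omega}+a_3e^{-(\xi_3-\xi_2)\omega}$ equals $1$ at $\omega_0$ and at $\omega_1$. Both coefficients are positive, since otherwise $P$ would be strictly monotone or non-positive. Hence $P$ is convex and $(P-1)\chi\le0$. Integrating against $e^{-\xi_2\omega}$ gives $a_1\Phi(\xi_1)-\Phi(\xi_2)+a_3\Phi(\xi_3)\le0$. ∎

### A.2 Reduction from smooth label cover

A label cover instance consists of a regular graph $(V,E)$ and, for each edge $e=(u,w)$, maps $\pi_{eu},\pi_{ew}:[D]\to[D']$. A labeling $V\to[D]$ satisfies $e$ if the labels of $u$ and $w$ have the same image. We use the following theorem of [7], in the form given in [2, Theorem 2.1].

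> For all $\zeta,\sigma>0$ there are constants $D,D'$, and a constant $t$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which every labeling satisfies less than a $\zeta$ fraction of the edges. This remains true for instances with three properties:
>
> - For each vertex $w$ and labels $i\ne j$, at most a $\sigma$ fraction of the edges $e$ at $w$ have $\pi_{ew}(i)=\pi_{ew}(j)$.
> - Every fiber of every $\pi_{ew}$ has size at most $t$.
> - Every set of $\rho|V|$ vertices spans at least $\rho^2|E|/2$ edges.

Let $\operatorname{dist}(Z,Z')$ be the supremum of $|\mathbf Ef(Z)-\mathbf Ef(Z')|$ over 1-Lipschitz functions $f:\mathbb R\to[0,1]$. This metrizes convergence in distribution. Write $r(h)$ for the residual of $h$ at a uniformly chosen sample point.

**Lemma 10.** *For each gadget and each $B>0$, there is $B'>0$ such that for every $\varepsilon\in(0,1)$, an NP-hard problem reduces in polynomial time to regression samples with the following properties.*

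- *YES case: for some $h$, the residual $r(h)$ is distributed as $Y$.*
- *NO case: for every $h$ with $\mathbf E|r(h)|\le B$, there is a random $\mathsf S\ge0$, independent of $(T,g)$, with $\mathbf E\,\mathsf S\le B'$ and $\operatorname{dist}(r(h),Y_{\mathsf S})\le\varepsilon$.*

*In both cases, each type with $v=0$ accounts for a fraction of the sample equal to its probability, and those points have residual $m$ for every $h$.*

*Proof.* Given $T$, let $Y^{(1)},\dots,Y^{(D)}$ be conditionally independent copies of $Y$. For $c\in\mathbb R^D$ with Euclidean norm $|c|$, put

$$
Y[c]:=m+\sum_ic(i)\big(Y^{(i)}-m\big).
$$

*Constants.* Given $T$, the sum has second moment $v|c|^2$ and fourth moment $O(|c|^4)$. Hölder's inequality therefore gives $\mathbf E|Y[c]|\ge C|c|-\mathbf E|m|$, where $C>0$ depends only on the gadget. Set $B':=(B+\mathbf E|m|)/C$ and $A:=4B'/\varepsilon$.

By Lindeberg's central limit theorem, there is $\delta>0$, independent of $D$, such that

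$$
|c|\le A\ \text{ and }\ \max_i|c(i)|\le\delta\quad\Longrightarrow\quad\operatorname{dist}(Y[c],Y_{|c|})\le\varepsilon/2.\tag{7}
$$

Choose, in this order,

$$
\zeta:=\frac{\varepsilon^2}{64}\Big(\frac\delta{2A}\Big)^4,\qquad t:=t(\zeta),\qquad\sigma:=\frac{\varepsilon^2}{64}\Big(\frac\delta{4tA}\Big)^4.
$$

*Construction.* Consider the linear space of families $(c_w)_{w\in V}$, with $c_w\in\mathbb R^D$, that satisfy

$$
\sum_{i\in\pi_{eu}^{-1}(j)}c_u(i)=\sum_{i\in\pi_{ew}^{-1}(j)}c_w(i)\qquad\text{for all }e=(u,w)\in E,\ j\in[D'].\tag{8}
$$

Let $h$ be the coordinates in a rational basis of this space. For each vertex $w$ and each outcome of $(T,Y^{(1)},\dots,Y^{(D)})$, create a sample point whose residual is $Y[c_w]$, which is an affine function of $h$. Repeat the point in proportion to the probability of the outcome. There are only constantly many outcomes, so this takes polynomial time. The last assertion of the lemma is immediate.

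*YES case.* Let $c_w$ be the standard basis vector indexed by the label of $w$ in a satisfying labeling. Then (8) holds, and each $Y[c_w]$ is distributed as $Y$.

*NO case.* Let $\mathsf S:=|c_w|$ for a uniform vertex $w$. Then $\mathbf E\,\mathsf S\le B'$, so at most an $\varepsilon/4$ fraction of vertices have $|c_w|>A$. By (7), it suffices to show that

$$
V':=\{w:|c_w|\le A,\ \max_i|c_w(i)|>\delta\}
$$

contains less than an $\varepsilon/4$ fraction of the vertices.

Suppose otherwise. Then $V'$ spans at least $\varepsilon^2|E|/32$ edges. For $w\in V'$, the set $I_w:=\{i:|c_w(i)|\ge\delta/(4t)\}$ has size at most $(4tA/\delta)^2$. By a union bound over pairs of labels, at most $\sigma(4tA/\delta)^4|E|$ edges have an endpoint $w\in V'$ for which $\pi_{ew}$ is not injective on $I_w$. Hence at least $\varepsilon^2|E|/64$ edges inside $V'$ are injective at both ends.

Take such an edge $e=(u,w)$ and a label $i$ with $|c_u(i)|>\delta$. The other labels in its fiber lie outside $I_u$, so the fiber sum in (8) has absolute value at least $3\delta/4$. The corresponding fiber at $w$ contains at most one element of $I_w$, and its other elements contribute at most $\delta/4$. It therefore contains a label $i'$ with $|c_w(i')|\ge\delta/2$.

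Label each $w\in V'$ independently and uniformly from $\{i:|c_w(i)|\ge\delta/2\}$, a set of size at most $(2A/\delta)^2$. The expected fraction of satisfied edges is at least $\zeta$, a contradiction. ∎

## B Additional proofs

We use one calculation several times. For $\tau\in(0,1]$ and $q\in(0,1)$, define

$$
\Psi(q,\tau):=\inf_a\Big[a+\kappa\big((1-q)|1-a|+q\tau|a|\big)\Big].
$$

If $\kappa(1-q)>1$, the infimum is attained at $a=0$ or $a=1$, so $\Psi(q,\tau)=\min\{\kappa(1-q),\,1+\kappa q\tau\}$. In particular, $\Psi$ is continuous near $(q_\tau,\tau)$, where

$$
q_\tau:=\frac{1-1/\kappa}{1+\tau},\qquad\Psi(q_\tau,\tau)=1+\frac\tau{1+\tau}(\kappa-1).\tag{9}
$$

### Proof of Proposition 1

Convexity and the bound $R^+\le R$ follow from Lemma 8(i). Let $L\ge0$. For $a\le0$, the expressions minimized in $R$ and $R^+$ agree and are non-negative. For $a>0$, we have $|L-a/2|\le a/2+(L-a)_+$, so

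$$
R(L)\le\tfrac{1+\kappa}2\,a+\kappa N_\eta((L-a)_+).
$$

Thus $R\le\frac{1+\kappa}2R^+$, which proves the guarantee.

For the converse, take a fraction $q$ of points $(x,y)=(1,0)$, and let the rest be $(0,1)$. At $h=1$ all losses equal $1$, so $\mathrm{OPT}\le1$. The decision $h=0$ minimizes every loss, and $R(\mathsf L(0))\ge\Psi(q,1)$. Let $q\to q_1$ and use (9). ∎

### Proof of Proposition 2

By continuity in $p$, we may assume $1<p<2$. Drop the subscripts from $\tau_p,\theta_p,s_p$, and put $k:=p/2$, $t:=s^2$ and $u:=1/t$. The definitions give

$$
s^p\gamma_p=1-\tau,\qquad s^{2p}\gamma_{2p}=(1-\theta)s^p\gamma_p=1-2\theta.\tag{10}
$$

**Step 1: two bounds on the constants.** We have $u=((1+\tau)\gamma_{2p}/\gamma_p)^{2/p}$. Since $\gamma_p\le1\le\gamma_{2p}$, it follows that $t<1$.

Log-convexity of $q\mapsto\gamma_q$ gives $(\gamma_{2p}/\gamma_p)^{2/p}\le\gamma_{p+2}/\gamma_p=p+1$. It also shows that $\gamma_{2p}/\gamma_p^2$ increases with $p$, so $(1+\tau)^2\le(1+\sqrt{2/3})^2<3.3$. By convexity, $3.3^{z}\le\frac13+3z$ on $[\frac12,1]$. Therefore

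$$
u+p\le\frac{4p+10}3+\frac3p<8,\tag{11}
$$

where the last inequality follows by convexity from the cases $p=1,2$.

**Step 2: a differential identity.** The case $v=0$ of (4) is an equality, so by scaling we take $v=1$. Put $\xi:=m^2/t$, and define

$$
Q(\xi):=(1+t\xi)^k,\qquad F_q(\xi):=\frac{\mathbf E|\sqrt\xi+g|^q}{\gamma_q}={}_1F_1\big(-\tfrac q2;\tfrac12;-\tfrac\xi2\big),\qquad F:=F_p.
$$

We use the differential equation, integral representation and asymptotic expansion of Kummer's function ${}_1F_1$ [12]. Expanding the square and using (10), the right side of (4) minus the left side equals $(1-2\theta)H(\xi)$, where

$$
H:=2QF-Q^2-F_{2p}.
$$

We have $H(0)=0$. Since $F_q\sim\xi^{q/2}/\gamma_q$, (10) also gives $H/F_{2p}\to0$ as $\xi\to\infty$.

Let $\mathcal D_qf:=4\xi f''+2(1+\xi)f'-qf$, so that $\mathcal D_qF_q=0$. With $\mu(\xi):=\sqrt\xi\,e^{\xi/2}$, every smooth $f$ on $[0,\infty)$ satisfies

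$$
\Big[\mu F_q^2\,(f/F_q)'\Big]'=\frac{\mu F_q}{4\xi}\,\mathcal D_qf,\tag{12}
$$

and the bracket vanishes at $\xi=0$. Direct calculation gives

$$
\mathcal D_pQ=-2zQ',\qquad z(\xi):=u-1+\frac{(2-p)\xi}{u+\xi}.
$$

The function $z$ is positive and increasing. Applying (12) with $q=p$ to $f=F-Q$ shows that $F>Q$ on $(0,\infty)$.

The product rule $\mathcal D_{2p}(f_1f_2)=f_1\mathcal D_pf_2+f_2\mathcal D_pf_1+8\xi f_1'f_2'$ now yields $\mathcal D_{2p}H=4Q'J$, where

$$
J(\xi):=f_{z(\xi)}(\xi),\qquad f_c(\xi):=\xi(4F'-2Q')-c\,(F-Q).
$$

Note that $f_c(\xi)$ decreases in $c$.

It suffices to show that $J$ never takes a negative value followed by a positive one. In that case, the bracket in (12) for $f=H$ and $q=2p$ starts at zero, is first non-decreasing, and is then non-increasing. So $H/F_{2p}$ is also first non-decreasing and then non-increasing. Since it vanishes at both ends, $H\ge0$.

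**Step 3: behavior of $f_c$ at the ends.** Put

$$
c_0:=2+\frac2{1-t}>4,\qquad c_\infty:=p+\frac p\tau.
$$

From $1-\tau\le t^k\le1-k(1-t)$ we obtain $c_\infty<c_0$. Near zero,

$$
F'=k\big(1-\tfrac{1-k}3\xi\big)+O(\xi^2),\qquad Q'=kt\big(1-(1-k)t\xi\big)+O(\xi^2).
$$

Hence $f_c(0)=0$, $f_c'(0)=k(1-t)(c_0-c)$, and

$$
f_{c_0}(\xi)=-\frac{k(1-k)\left(\frac23-t+t^3\right)}{1-t}\,\xi^2+O(\xi^3).\tag{13}
$$

Since $t-t^3<\frac23$, the function $f_{c_0}$ is negative for small $\xi>0$.

At infinity, the functions $F$, $\xi F'/k$, $Q/(1-\tau)$ and $\xi Q'/(k(1-\tau))$ all equal $\xi^k/\gamma_p+O(\xi^{k-1})$. The leading terms of $f_c$ cancel when $c=c_\infty$, and so

$$
f_{c_\infty}(\xi)\to0\qquad(\xi\to\infty).\tag{14}
$$

**Step 4: sign changes of $f_c'$.** We claim the following.

> $(\ast)$ If $\max\{c_\infty,u+p-4\}\le c<c_0$ and $f_c(\xi_1)<0$, then $f_c(\xi_2)\le f_c(\xi_1)$ for all $\xi_2>\xi_1$.

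The functions $F'$ and $Q'$ are the Laplace transforms of

$$
\phi(\omega):=C\omega^{-k}(1-2\omega)_+^{k-1/2},\qquad\psi(\omega):=C(1-\tau)\,\omega^{-k}e^{-u\omega},
$$

where $C:=k/(\gamma_p\Gamma(1-k))$ and $\Gamma$ is Euler's gamma function. Since $\frac12<k<1$, integration by parts produces no boundary terms. It shows that $(\xi F')'$ and $(\xi Q')'$ are the transforms of $-\omega\phi'$ and $-\omega\psi'$. Thus $f_c'$ is the transform of

$$
\chi(\omega):=\Big[2p-c+\frac{4\nu\omega}{1-2\omega}\Big]\phi(\omega)+B(\omega)\psi(\omega),
$$

where $\nu:=p-1\in(0,1)$ and $B(\omega):=c-p-2u\omega$.

On $(0,\frac12)$, put $w:=1/(1-2\omega)$ and $\rho:=\psi/\phi=(1-\tau)e^{-u\omega}w^{\nu/2}\le w$. Then

$$
K:=\chi/\phi=2p-c+2\nu(w-1)+\rho B.
$$

We have $K(0)=\tau(c_\infty-c)\le0$, and $K\to+\infty$ as $\omega\to\frac12$. Write $\Lambda:=\rho'/\rho=\nu w-u$. Because $B\ge c-p-u\ge-4$ on this interval,

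$$
\begin{aligned}
K''&=16\nu w^3+\rho\big[(\Lambda^2+2\nu w^2)B-4u\Lambda\big]\\
&\ge16\nu w^3-\rho\big[4\nu w\Lambda+8\nu w^2\big]\\
&\ge16\nu w^3-12\nu w^3>0.
\end{aligned}
$$

So $K$ is strictly convex, and it is positive exactly on an interval $(\omega_0,\frac12)$.

For $\omega>\frac12$, the sign of $\chi$ is that of the decreasing linear function $B$. Therefore $\chi$ satisfies the hypothesis of Lemma 9, and $f_c'$ cannot have signs $+,-,+$. If $(\ast)$ failed, then $f_c(0)=0$, $f_c'(0)>0$ and the mean value theorem would produce exactly these signs. This proves $(\ast)$.

**Step 5: conclusion.** Suppose that $J(\xi_1)<0<J(\xi_2)$ with $\xi_1<\xi_2$. Set $c:=z(\xi_1)$, so that $c\ge u-1\ge u+p-4$. Since $z$ is increasing, $f_c(\xi_1)<0<f_c(\xi_2)$. There are three cases.

- If $c_\infty\le c<c_0$, this contradicts $(\ast)$.
- If $c<c_\infty$, then $f_{c_\infty}(\xi_1)<0$. Now $(\ast)$ at level $c_\infty$ contradicts (14).
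- If $c\ge c_0$, use (13) to choose $\xi'<\xi_2$ with $f_{c_0}(\xi')<0$. For $c'$ slightly below $c_0$, we have $f_{c'}(\xi')<0<f_{c'}(\xi_2)$ and $c'>\max\{c_\infty,4\}$. By (11), $(\ast)$ applies at level $c'$ and gives a contradiction.

Hence $J$ has the sign pattern required in Step 2. ∎

### Proof of Proposition 3

*Running time.* Step 1 of the algorithm is a convex program, because $\mathsf L_i(h)-a$ is non-negative and jointly convex when $a\le0$. If $p=2$, step 2 minimizes a norm of an affine function of $(w,W)$. If $\eta=0$, it minimizes $\mathbf E[X^p-2aX^{p/2}+a^2]$, which is convex for $a\ge0$ and $1\le p\le2$. After restricting to the span of the $x_i$, the relevant sublevel sets have at most exponential radius. The ellipsoid method therefore applies.

*A rounding inequality.* Let $(m,v)$ be any finitely supported random pair, and put $\ell:=(m^2+v)^{p/2}$ and $L:=|m+s_p\sqrt v\,g|^p$. Write $L=\ell U$, with $U:=1$ when $\ell=0$. By Proposition 2,

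$$
\mathbf E\big[(U-(1-\theta_p))^2\mid m,v\big]\le\theta_p^2,\qquad\text{and hence}\qquad\mathbf E[U^2\mid m,v]\le1.
$$

For $a\ge0$, decompose

$$
L-(1-\theta_p)a=(\ell-a)U+a\big(U-(1-\theta_p)\big).
$$

Lemma 8(i) and (ii) then give

$$
R(L)\le(1-\theta_p)a+\kappa N_\eta(\ell-a)+\kappa\theta_pa\le\Gamma_p(\kappa)\big[a+\kappa N_\eta(\ell-a)\big].\tag{15}
$$

*The guarantee.* Let $(h^\ast,a^\ast)$ attain OPT. If $a^\ast\le0$, the candidate from step 1 is optimal. Otherwise,

$$
a^\ast\le\mathrm{OPT}\le M\le\kappa N_\eta(\mathsf L(h^\ast))\le\kappa\,\mathrm{OPT}.
$$

Some grid point $a$ is then within $\varepsilon\,\mathrm{OPT}/\kappa$ of $a^\ast$. Since $(w,S)=(h^\ast,0)$ is feasible, the solution at that grid point satisfies

$$
a+\kappa N_\eta(X^{p/2}-a)\le(1+2\varepsilon)\,\mathrm{OPT}.\tag{16}
$$

Let $(m,v)$ be a uniformly chosen pair $(m_i,v_i)$. Averaging the empirical loss distribution of $w+sS^{1/2}G$ over $G$ gives the law of $|m+s\sqrt v\,g|^p$. By Lemma 8(iii), for every $s\ge0$,

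$$
\mathbf E\,R\big(\mathsf L(w+sS^{1/2}G)\big)\le R\big(|m+s\sqrt v\,g|^p\big).\tag{17}
$$

Combine (15)–(17) with $s=s_p$. ∎

### Proof of Proposition 4

Apply Lemma 10 with $B:=1+c$. In the YES case, $\mathrm{OPT}\le R(|Y|^p)$. We claim that for some $\varepsilon>0$, every NO sample has $\mathrm{OPT}\ge c$.

If not, there are $\varepsilon_j\to0$ and corresponding NO samples, with residuals $r_j$ and numbers $a_j$ such that

$$
a_j+\kappa N_\eta(|r_j|^p-a_j)<c.
$$

The left side is at least $a_j$ when $a_j\ge0$, and at least $(\kappa-1)|a_j|$ otherwise. So the $a_j$ are bounded. Also, $\mathbf E|r_j|\le1+\mathbf E|r_j|^p\le B$. Lemma 10 therefore supplies variables $\mathsf S_j$ with $\mathbf E\,\mathsf S_j\le B'$.

Along a subsequence, $a_j\to a$ and $\mathsf S_j\to\mathsf S$ in distribution, and hence $r_j\to Y_{\mathsf S}$ in distribution. Lemma 8(iv) and (iii) now give

$$
c\ge R(|Y_{\mathsf S}|^p)\ge\inf_sR(|Y_s|^p),
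$$

contrary to the choice of $c$. ∎

### Proof of Proposition 5

The upper bound is Proposition 3. For the lower bound, use a gadget with two types. The first has probability $1-q$ and $Y=1$. The second has probability $q$, and $Y$ is uniform on $\{-1,1\}$. Then $R(|Y|^p)=1$.

Projecting the constant $a$ onto the span of $|g|^p$ shows that $\|s^p|g|^p-a\|_2\ge\tau_p|a|$ for every $s$. Hence

$$
\big\||Y_s|^p-a\big\|_2\ge\sqrt{(1-q)(1-a)^2+q\tau_p^2a^2}\ge(1-q)|1-a|+q\tau_p|a|.\tag{18}
$$

Thus $\inf_sR(|Y_s|^p)\ge\Psi(q,\tau_p)$. By (9), this tends to $\Gamma_p(\kappa)$ as $q\to q_{\tau_p}$ through rational values. Apply Proposition 4. ∎

### Proof of Proposition 6

**(i)** The upper bound is Proposition 1. For the lower bound, take a rational $q$ and integers $J$, $Q\ge2$ and $K>Q^{2J}$. The gadget has one type of probability $1-q$ on which $Y=1$. It also has types $j=1,\dots,J$, each of probability $q/J$. On type $j$, the variable $Y$ is symmetric, with

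$$
|Y|=K\ \text{ with probability }\ \frac{Q^{4j}-1}{K^2-1},\qquad|Y|=1\ \text{ otherwise}.
$$

On this type, $Y_s=sQ^{2j}g$, which does not depend on $K$.

Since $p<2$, we have $\||Y|^p-1\|_1\to0$ as $K\to\infty$. Since $\eta>0$, Lemma 8(i) then gives $R(|Y|^p)\to1$.

Now fix $s\ge0$. If $sQ^{2j}>Q$ for some $j$, then $R(|Y_s|^p)\ge\mathbf E|Y_s|^p\ge q\gamma_pQ/J$, which exceeds $\kappa$ when $Q$ is large. Otherwise, at least $J-1$ of the types have $sQ^{2j}\le1/Q$, and hence mean loss at most $1/Q$. Using $N_\eta\ge\|\cdot\|_1$, we get

$$
R(|Y_s|^p)\ge\Psi(q,1-1/J)-\kappa/Q.
$$

Choose $q$ close to $q_1$, and then take $J$, $Q$ and $K$ large, in that order. By (9) and Proposition 4, every ratio below $(1+\kappa)/2$ is NP-hard.

**(ii)** We first bound $\Gamma^\ast$. Let $a$ attain $R(m^2+v)$. If $a\ge0$, use $s=s_2$ and (15). If $a<0$, use $s=0$ and $0\le m^2-a\le m^2+v-a$. In both cases the ratio in (6) is at most $\Gamma_2(\kappa)$.

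For the upper bound, run Algorithm A, but try several values of $s$ in step 3. Either step 1 is already optimal, or (16) gives a solution with $R(X)\le(1+2\varepsilon)\mathrm{OPT}$. By (17) and (6), it remains to include a nearly optimal $s$ for that solution.

Write $Y_s=m+s\sqrt v\,g$. Then $R(Y_s^2)\ge s^2\mathbf Ev$ and $\inf_sR(Y_s^2)\le3\kappa M$, so only values with $s\sqrt{\mathbf Ev}\le\sqrt{3\kappa M}$ matter. By Lemma 8(i), $R$ is $(\kappa/\sqrt\eta)$-Lipschitz in $L^1$. Moreover,

$$
\|Y_s^2-Y_{s'}^2\|_1\le|s-s'|\sqrt{\mathbf Ev}\,\big(\|Y_s\|_2+\|Y_{s'}\|_2\big).
$$

A uniform grid of $O_{\kappa,\eta}(1/\varepsilon)$ values of $s$ therefore loses at most $\varepsilon\,\mathrm{OPT}$.

For the lower bound, take a pair $(m,v)$ whose ratio in (6) exceeds $1$. Then $\mathbf Ev>0$. The same estimates show that only bounded values of $s$ matter, and that the ratio is continuous in the atoms and their probabilities. We may thus assume that $m$, $\rho:=\sqrt{m^2+v}$ and all probabilities are rational.

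Let $T:=(m,\rho)$, and let $Y=\pm\rho$ with conditional probabilities $(1\pm m/\rho)/2$, taking $Y=0$ if $\rho=0$. This gadget has conditional mean $m$, conditional variance $v$, and $Y^2=m^2+v$. Apply Proposition 4. ∎

### Proof of Proposition 7

The upper bound follows from Proposition 3, since $\Gamma_2(\kappa_n)/\kappa_n\to\theta_2$.

For the lower bound, use the two-type gadget from the proof of Proposition 5. Choose a rational $q$ so close to $1/(1+\tau_2)$ that $\min\{1-q,q\tau_2\}>\theta_2-\varepsilon$. In the YES case of Lemma 10, some decision has all losses equal to $1$, so $\mathrm{OPT}\le1$ for any $(\kappa_n,\eta_n)$. Repeating the sample makes $n$ exceed any given constant without changing the residual distributions.

Suppose that a decision with losses $L$ and a number $a$ satisfy

$$
a/\kappa_n+N_{\eta_n}(L-a)<\theta_2-\varepsilon.\tag{19}
$$

A fraction $1-q$ of the losses equal $1$, so $(1-q)|1-a|\le1+|a|/\kappa_n$. For large $n$, this bounds $|a|$ by a constant depending only on $q$. Then (19) bounds $\mathbf EL$, and hence the mean absolute residual, by a constant $B$ depending only on $q$. We use this $B$ in Lemma 10.

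Suppose that (19) held along a sequence of NO samples with $n\to\infty$ and with the accuracy parameter of Lemma 10 tending to zero. The compactness argument in the proof of Proposition 4, now using Lemma 8(iv) with $\eta_n\to0$, would give $\mathsf S$ and $a$ with

$$
\|Y_{\mathsf S}^2-a\|_2\le\theta_2-\varepsilon.
$$

But (18), applied conditionally on $\mathsf S$, shows that this norm is at least $\min\{1-q,q\tau_2\}$, a contradiction. So for some fixed accuracy and all large $n$, every NO sample has $\mathrm{OPT}\ge(\theta_2-\varepsilon)\kappa_n$. ∎
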